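\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{{\sc Proof. }}{\hfill$\Box$\vspace{0.15in}}

\title{A short analysis of randomized algorithms for\\ fully online multiprocessor scheduling with testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Gong, Chen, Lin and Wang on fully online multiprocessor scheduling with testing.
It yields their bound for their algorithm, for every number $m \ge 2$ of machines and every number $\ell + 1 \ge 2$ of component algorithms.
The original case analysis is replaced by one parameter per job, one uniform random variable, and the inequality $(3-s)(s-1) \le 1$.

In this problem, jobs arrive one by one and are placed non-preemptively on identical machines to minimize the makespan.
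A job is either run for a known upper bound on its processing time, or tested at a known cost and then run for its true processing time.
The adversary is oblivious.
If a continuous random variable is allowed, the same argument gives an expected competitive ratio of at most $1 + \sqrt{\varphi+3} \approx 3.1490$ for all $m \ge 2$, where $\varphi$ is the Golden ratio, and at most $\frac{13}6 \approx 2.1667$ for two machines.
The latter improves on the previous $2.1839$, which needs only two component algorithms and which we also rederive.

\medskip\noindent{\bf Keywords:} Scheduling with testing; makespan; list scheduling; randomized algorithm
\end{abstract}

\section{Introduction}
This paper is about randomized algorithms for {\em fully online multiprocessor scheduling with testing}, written $P \mid online, t_j, 0 \le p_j \le u_j \mid C_{\max}$.
Jobs $J_1, J_2, \ldots, J_n$ are presented in this order to $m$ identical machines.
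When $J_j$ is presented, the scheduler learns a testing time $t_j \ge 0$ and an upper bound $u_j$ on the hidden processing time $p_j \ge 0$.
It must at once pick a machine and decide whether to test the job.
The job occupies that machine without interruption, for $t_j + p_j$ time if tested and for $u_j$ time otherwise.
The machine loads are known when the next job is presented.
The objective is the makespan, that is, the largest load.

Let $C^A$ be the makespan of an algorithm $A$, and let $C^*$ be the optimal makespan when all the data are known in advance.
The {\em expected competitive ratio} of $A$ is the supremum of $E[C^A]/C^*$ over all instances.
The instance is fixed before the random choices are made.
We write $\varphi = \frac{1+\sqrt5}2$, $c = 1 - \frac1m$ and $r_j = \frac{u_j}{t_j}$, with $r_j = \infty$ if $t_j = 0$.

\subsection{Previous work on fully online case}
On a single machine, the best deterministic and randomized ratios are $\varphi$ and $\frac43$.
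D\"urr et al.~\cite{DEM20} proved this for unit testing times, and Albers and Eckl~\cite{AE20} for general ones.
On $m$ machines, Albers and Eckl~\cite{AE21} obtained the ratio $\varphi(2 - \frac1m)$ by combining the threshold $\varphi$ on $r_j$ with Graham's list scheduling~\cite{Gra66}.

The closest work is by Gong, Chen, Lin and Wang~\cite{GCL23}.
Their algorithm {\sc GCL} picks one of $\ell+1$ deterministic algorithms at random.
Their main theorem says that, for all $m \ge 2$ and $\ell \ge 1$, its expected competitive ratio is at most
\begin{equation}
\label{eq:R}
R(m,\ell) = \sqrt{c^2 \left(1+\tfrac1\ell\right)^2 \varphi^2 + 2c\left(1+\tfrac1\ell\right)} + 1 - \frac{c\varphi}{\ell}.
\end{equation}
This tends to $1 + \sqrt{\varphi+3}$ as $m$ and $\ell$ grow.
For two machines, they reach $2.1839$ with two component algorithms and show that no deterministic algorithm achieves $2.2117$.
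We know of no other proof of the bound (\ref{eq:R}), and of no later improvement for two machines.

\subsection{Previous work on semi-online case}
If all $u_j$ and $t_j$ are known at the start, the jobs can be reordered.
Albers and Eckl~\cite{AE21} used this to get a deterministic ratio tending to $3.1016$.
Later improvements, down to $2.8019$, are reviewed in~\cite[Section 1.2]{GCL23}.

\subsection{Other related work}
Albers~\cite{Alb02} used a random choice between two deterministic algorithms for online makespan minimization without testing, and {\sc GCL} was designed after this idea.
For scheduling with testing under the total weighted completion time objective, see Buld and Schulz~\cite{BS26}.

\subsection{Our results}
We prove the bound (\ref{eq:R}) for {\sc GCL} itself, for all $m \ge 2$ and $\ell \ge 1$ (Theorem~\ref{thm:main}).
As in~\cite{GCL23}, Graham's inequality reduces the theorem to a worst-case bound and an expected bound on the time spent on a single job.
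The difficulty lies in the expected bound.
In~\cite{GCL23} it is checked on four ranges of $r_j$, with the help of a technical lemma that treats $\ell = 1$, $\ell = 2$ and $\ell \ge 3$ separately and locates the vertex of a parabola.

Two observations remove this work.
First, the two sides of the threshold $\varphi$ can be folded onto each other, so that all jobs are handled by the same estimates in one parameter $s \ge \varphi$ (Lemma~\ref{lem:fold}).
Second, the non-uniform distribution in {\sc GCL} is a {\em uniform} random variable rounded up to a grid.
The expected bound survives any rounding of this kind that is not too coarse, simply because $(3-s)(s-1) \le 1$ (Lemma~\ref{lem:mean}).
This lemma involves neither $m$ nor $\ell$.
Driving all decisions by one uniform variable is a standard device in randomized rounding; what we add is its use in analyzing {\sc GCL}.

Without the rounding, we obtain an algorithm that meets the limit of (\ref{eq:R}) as $\ell \to \infty$ (Theorem~\ref{thm:limit}).
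For two machines, a few more lines give the improved ratio $\frac{13}6$ (Theorem~\ref{thm:two}).
Both algorithms draw a continuous random variable.
For completeness, we also rederive the two-component result of~\cite{GCL23} (Theorem~\ref{thm:coin}).
The lower bounds on competitive ratios in~\cite{GCL23} are neither used nor reproved.

Section 2 sets up the component algorithms and the folding.
Section 3 contains the analysis, and Section 4 closes with an open question.

\section{Preliminaries}
The least time that can be spent on $J_j$ is $\rho_j = \min\{u_j, t_j + p_j\}$.
Hence
\begin{equation}
\label{eq:opt}
\sum_{j=1}^n \rho_j \le m C^* \quad\mbox{and}\quad \max_j \rho_j \le C^*.
\end{equation}
Let $p_j^A$ be the time that an algorithm $A$ spends on $J_j$.
We call $w_j = p_j^A - \rho_j \ge 0$ the {\em waste} on $J_j$.

Every algorithm below draws a single number $y \ge \varphi$ before the first job arrives, and then runs the deterministic algorithm $A(y)$ of Figure~\ref{fig:A}.
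The algorithms $A(y)$ are the components of {\sc GCL}~\cite{GCL23}.

\begin{figure}[htb]
\begin{center}
\framebox{\begin{minipage}{5.4in}
Algorithm $A(y)$. For each arriving job $J_j$:
\begin{enumerate}
\parskip=0pt
\item assign $J_j$ to a least loaded machine;
\item leave $J_j$ untested if $r_j \le 1 + \frac1y$ or $\varphi < r_j \le y$, and test it otherwise.
\end{enumerate}
\end{minipage}}
\end{center}
\caption{The component algorithm with parameter $y \ge \varphi$.\label{fig:A}}
\end{figure}

Suppose that $J_k$ finishes last in $A = A(y)$.
It starts no later than the average load at its arrival, which gives Graham's inequality~\cite{Gra66}:
\begin{equation}
\label{eq:graham}
C^A \le \frac1m \sum_{j<k} p_j^A + p_k^A = \frac1m \sum_{j \le k} p_j^A + c\, p_k^A.
\end{equation}

A job with $r_j \le 1$ is never tested, and a job with $r_j = \infty$ is always tested.
Neither causes any waste, so in bounding $w_j$ we may assume $1 < r_j < \infty$.

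The algorithm $A(\varphi)$ tests $J_j$ exactly when $r_j > \varphi$.
We call this decision the {\em default}, and the opposite decision the {\em switch}.

\begin{lemma}
\label{lem:fold}
For every job $J_j$ with $1 < r_j < \infty$ there is a number $s \ge \varphi$, independent of $y$, such that:
\begin{enumerate}
\item[(a)] the default wastes at most $\rho_j/s$, the switch wastes at most $(s-1)\rho_j$, and one of them wastes nothing;
\item[(b)] $A(y)$ takes the default only if $y \le s$, and switches only if $y \ge s$ and $y > \varphi$.
\end{enumerate}
Consequently, $p_j^{A(y)} \le y \rho_j$ for every job and every $y \ge \varphi$.
\end{lemma}
\begin{proof}
We drop the index $j$ and begin with the standard single-job estimates~\cite{DEM20,AE20}.
Since $\rho \ge t$, not testing wastes at most $u - t \le (r-1)\rho$.
Testing wastes nothing unless $\rho = u$, and then it wastes at most $t = \rho/r$.
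One of the two decisions takes exactly $\rho$ time.

If $r > \varphi$, let $s = r$.
The default is to test, and $A(y)$ takes it exactly when $y < s$.

If $r \le \varphi$, let $s = \frac1{r-1} \ge \varphi$.
The default is not to test, and $A(y)$ takes it exactly when $y \le s$.
Here $r - 1 = \frac1s$, and $\frac1r = \frac s{s+1} \le s-1$ because $s^2 \ge s+1$.

Since $A(\varphi)$ never switches, (a) and (b) follow in both cases.
Finally, $\frac1s \le \varphi - 1 \le y-1$ always holds, and $s - 1 \le y-1$ holds when $A(y)$ switches.
So the waste is at most $(y-1)\rho$.
\end{proof}

\section{Randomized algorithms}
\subsection{On any number of machines}
The next lemma gives the expected bound for all parameters at once.

\begin{lemma}
\label{lem:mean}
Let $\varphi \le Y \le 3$ and let $U$ be uniform on $[0,Y]$.
Let $y \ge \max\{\varphi, U\}$ be a random number such that $y \le U + 3 - Y$ whenever $y > \varphi$.
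Then the algorithm $A$ that runs $A(y)$ satisfies $E[w_j] \le \rho_j/Y$ for every job, and
\begin{equation}
\label{eq:master}
E[C^A] \le \Big(1 + \frac1Y + c\,E[y]\Big) C^*.
\end{equation}
\end{lemma}
\begin{proof}
Fix a job and its number $s$ from Lemma~\ref{lem:fold}.
The default is taken only if $U \le y \le s$.
Its contribution to $E[w_j]$ is therefore at most
\[
\frac sY \cdot \frac{\rho_j}s = \frac{\rho_j}Y.
\]
The switch is taken only if $s \le y \le U + 3 - Y$, which forces $U \ge Y - (3-s)$.
Its contribution is zero if $s > 3$, and otherwise at most
\[
\frac{3-s}Y \cdot (s-1)\rho_j = \frac{1 - (s-2)^2}Y \,\rho_j \le \frac{\rho_j}Y.
\]
One of the two decisions wastes nothing, so $E[w_j] \le \rho_j/Y$.

By Lemma~\ref{lem:fold} and Eq.~(\ref{eq:opt}), every job takes at most $yC^*$ time.
Thus Eq.~(\ref{eq:graham}) gives $C^A \le \frac1m \sum_{j=1}^n (\rho_j + w_j) + c\,y\,C^*$.
Taking expectations and using Eq.~(\ref{eq:opt}) proves Eq.~(\ref{eq:master}).
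\end{proof}

The algorithm {\sc GCL} is defined in~\cite{GCL23} by the parameters
\[
\alpha = \sqrt{\frac{c(\ell+1)\varphi^2}{c(\ell+1)\varphi^2 + 2\ell}}, \qquad
\beta = \frac{1-\alpha}\ell, \qquad
y_i = \frac{\varphi(\alpha + i\beta)}\alpha \quad (i = 0, 1, \ldots, \ell).
\]
It runs $A(y_0)$ with probability $\alpha$, and each of $A(y_1), \ldots, A(y_\ell)$ with probability $\beta$.

\begin{theorem}[{\cite[Theorem 1]{GCL23}}]
\label{thm:main}
For all integers $m \ge 2$ and $\ell \ge 1$, the expected competitive ratio of {\sc GCL} for $P \mid online, t_j, 0 \le p_j \le u_j \mid C_{\max}$ is at most $R(m,\ell)$.
\end{theorem}
\begin{proof}
Put $Y = \varphi/\alpha$, $d = (Y-\varphi)/\ell$ and $\lambda = c(1 + \frac1\ell)$.
The parameters then read
\[
\lambda(Y^2 - \varphi^2) = 2, \qquad y_i = \varphi + id, \qquad \alpha = \frac\varphi Y, \qquad \beta = \frac dY.
\]
So {\sc GCL} can be implemented by drawing $U$ uniformly from $[0,Y]$ and letting $y$ be the least $y_i \ge U$.
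If $y > \varphi$, then $y \le U + d$.
Moreover, since $c \ge \frac12$ and $Y \ge \varphi$,
\[
Y + d = \varphi + \Big(1 + \frac1\ell\Big)(Y - \varphi) = \varphi + \frac2{c(Y+\varphi)} \le \varphi + \frac2\varphi < 3.
\]
Hence Lemma~\ref{lem:mean} applies.
We have $c\,E[y] = c\varphi + \frac{cd}Y \sum_{i=1}^\ell id = c\varphi + \frac{\lambda(Y-\varphi)^2}{2Y}$, so the ratio is at most
\begin{equation}
\label{eq:sum}
1 + \frac{\lambda(Y^2-\varphi^2)}{2Y} + c\varphi + \frac{\lambda(Y-\varphi)^2}{2Y} = 1 + \lambda Y - (\lambda - c)\varphi.
\end{equation}
This equals $R(m,\ell)$, as $\lambda Y = \sqrt{\lambda^2\varphi^2 + 2\lambda}$ and $\lambda - c = c/\ell$.
\end{proof}

The proof of the main theorem is now complete.
Gong et al.\ also describe the limit of the testing probabilities as $\ell \to \infty$.
In our terms, this limit amounts to omitting the grid.

\begin{theorem}
\label{thm:limit}
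Let $m \ge 2$ and $Y = \sqrt{\varphi^2 + 2/c}$, and let $U$ be uniform on $[0,Y]$.
Running $A(\max\{\varphi, U\})$ has expected competitive ratio at most $1 + \sqrt{c^2\varphi^2 + 2c} < 1 + \sqrt{\varphi+3}$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:mean} applies since $Y^2 \le \varphi^2 + 4 < 9$.
Here $c(Y^2 - \varphi^2) = 2$ and $E[y] = \varphi + \frac{(Y-\varphi)^2}{2Y}$.
So Eq.~(\ref{eq:sum}) holds with $\lambda = c$ and gives the bound $1 + cY$.
\end{proof}

\subsection{On two machines}
With only two machines, we can afford to add the whole waste to Graham's bound.

\begin{theorem}
\label{thm:two}
Let $m = 2$ and let $U$ be uniform on $[0,3]$.
Running $A(\max\{\varphi, U\})$ has expected competitive ratio at most $\frac{13}6$.
\end{theorem}
\begin{proof}
By Eqs.~(\ref{eq:graham}) and (\ref{eq:opt}),
\[
C^A \le \frac12 \sum_{j \le k} \rho_j + \frac12 \rho_k + \sum_{j \le k} w_j \le \frac32 C^* + \sum_{j=1}^n w_j.
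\]
By Lemma~\ref{lem:mean} with $Y = 3$, the last sum has expectation at most $\frac13 \sum_j \rho_j \le \frac23 C^*$.
\end{proof}

Only $E[w_j] \le \rho_j/3$ was needed here, so the single-machine testing rule of~\cite{DEM20,AE20} would serve equally well.

Theorem~\ref{thm:two} does not restrict the number of component algorithms, so we finish with the two-component result.
The comparison of the last-finishing jobs and the tight instance below are taken from~\cite{GCL23}.
Lemma~\ref{lem:fold} supplies the single-job bounds.

\begin{theorem}[{\cite[Theorem 2]{GCL23}}]
\label{thm:coin}
Let $m = 2$, $x = \frac{\varphi + \sqrt{13 - 7\varphi}}2$, $Y = \frac1{x-1}$ and $q = 2 - \varphi$.
Running $A(\varphi)$ with probability $1-q$ and $A(Y)$ with probability $q$ has expected competitive ratio exactly $\frac{3x}2 \approx 2.1839$.
\end{theorem}
\begin{proof}
We have $1 - q = q\varphi = \frac1\varphi$ and $(x-1)^2 = q(2-x)$.
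The latter says $q(Y-1) = \frac1Y$, and $Y > 2$ gives $q < \frac1Y$.

Apply Lemma~\ref{lem:fold} to a job.
The default contributes to $E[w_j]$ at most $\rho_j/Y$ if $s \ge Y$, and at most $(1-q)\rho_j/\varphi = q\rho_j$ if $s < Y$.
The switch is taken only by $A(Y)$, and contributes at most $q(Y-1)\rho_j$.
One of these contributions is zero, so $E[p_j^A] \le (1 + \frac1Y)\rho_j = x\rho_j$.

Scale so that $C^* = 1$.
Choose a last-finishing job $J_k$ in each of the two schedules, and let $h$ be the larger of the two indices.
By Eq.~(\ref{eq:graham}), $2C^A \le \sum_{j=1}^n p_j^A + \Delta$, where $\Delta = p_h^A$ if $k = h$, and $\Delta = p_k^A - p_h^A$ if $k < h$.
It suffices to show $E[\Delta] \le x$.
This is clear if $k = h$ in both schedules.
Otherwise, let the component $A(y')$ with $k < h$ have probability $\theta \in \{q, 1-q\}$, and let $A(y'')$ be the other one.
Since $(1-\theta)y'' \ge q\varphi \ge \theta$ and $\rho_h \le 1$,
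\[
E[\Delta] \le \theta(y' - \rho_h) + (1-\theta)y''\rho_h \le E[y] - \theta \le (1 + qY) - q = x.
\]

For tightness, present three jobs with $(u_j, t_j, p_j) = (x,1,0), (x,1,0), (2x,2,0)$.
Neither component tests any of them, so $C^A = 3x$, while $C^* = 2$.
\end{proof}

\section{Conclusion}
The guarantee of {\sc GCL} comes from a uniform threshold shared by all jobs.
Its grid only has to be fine enough for Lemma~\ref{lem:mean}, which one inequality confirms for all $m \ge 2$ and $\ell \ge 1$.
On two machines, measuring the waste separately lowers the expected ratio to $\frac{13}6$ when the threshold may be continuous.
The proof of that bound charges the waste of both machines to one of them.
We leave open whether a finer analysis of the same algorithm gives the ratio $2 = \frac32 \cdot \frac43$.

\end{document}
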